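\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{introA}{Theorem \ref{thm:collapse}}
\newtheorem*{introB}{Theorem \ref{thm:ball}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\Ess}{Ess}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\area}{area}

\begin{document}

\title{Collapse of Community Hypergraphs of Random Point Clouds\\ in Convex Domains of Dimension at Least Three}
\author{Claude}
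\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The community hypergraph of a point cloud consists of the maximal simplices of its Vietoris-Rips complex. With the Hausdorff distance, weights proportional to cardinality, and a centrality function, it becomes a metric-measure field, which Anbouhi, Mio and Okutan proposed as a means of comparing point clouds. We determine its large-sample limit at a fixed scale $r$, for independent samples from any density that is bounded away from zero and infinity on a convex body in $\R^d$, $d\geq 3$. For every finite exponent, the Gromov-Wasserstein limit in probability is a single point. In other words, almost all maximal cliques of the random geometric graph are close to one another. If the density is uniform and the interior of the body contains a closed ball of diameter $r$, they are close to one random ball of that diameter. In contrast, weights obtained by random greedy selection have a deterministic limit that is not a point when the body has diameter greater than $r$.
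\end{abstract}

\medskip
{\em 2020 Mathematics Subject Classification:} 60D05, 05C80, 51F30, 52A20.

\section{Introduction}\label{sec:intro}

This paper concerns the communities of a large random point cloud. A community of a finite metric space $X$ at scale $r$ is a subset of diameter at most $r$ that is maximal under inclusion. These sets are the maximal simplices of the Vietoris-Rips complex, or equivalently the maximal cliques of the graph that joins points at distance at most $r$. Anbouhi, Mio and Okutan \cite{amo} call their collection $K(X,r)$ the {\em community hypergraph}, and use it as a motivating example for their theory of metric-measure fields. They equip it with the Hausdorff distance $d_H$ and with the measure and centrality function
\[
\mu(S)=\frac{|S|}{\sum_{T\in K(X,r)}|T|},\qquad
\lambda_p(S)=\Big(\int d_H(S,T)^p\,d\mu(T)\Big)^{1/p}.
\]
We call $\calK(X,r)=(K(X,r),d_H,\mu,\lambda_p)$ the {\em community field}. Two real-valued fields $(Y,d_Y,\mu_Y,\pi_Y)$ and $(Z,d_Z,\mu_Z,\pi_Z)$ are compared in \cite{amo} by a functional version of the Gromov-Wasserstein distance of \cite{memoli}:
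\[
d_{GW,q}=\inf_P\max\Big\{\tfrac12\|d_Y-d_Z\|_{L^q(P\otimes P)},\ \|\pi_Y-\pi_Z\|_{L^q(P)}\Big\},
\]
where $P$ ranges over the couplings of $\mu_Y$ and $\mu_Z$.

To interpret such a comparison, one needs to know what the community field of a sample estimates. This is not examined in \cite{amo}, and the stability of Vietoris-Rips persistence does not settle it. A sample has superpolynomially many communities, and their number in a given region depends on the positions of individual points. For a uniform sample of a large cube, one might expect the communities to be spread through the cube. We show that from dimension three on, almost all of them are in the same place.

\subsection{Main Results}

Throughout, $\Omega\subseteq\R^d$ is a compact convex set with non-empty interior, and $f$ is a measurable probability density on $\Omega$ with $0<\inf f\leq\sup f<\infty$. The set $X_n$ consists of $n$ independent points with density $f$. The scale $r>0$ is fixed as $n\to\infty$, and $\mu_n$ is the measure of $\calK(X_n,r)$. We write $\ast$ for the one-point field with value $0$.

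\medskip\noindent
{\bf Collapse.} Our main result needs no further assumption on $f$, $\Omega$ or $r$.

\begin{introA}
If $d\geq3$, then $\iint d_H(S,S')\,d\mu_n(S)\,d\mu_n(S')\to0$ in probability. The same holds for the uniform measure on $K(X_n,r)$. Consequently, for $1\leq p,q<\infty$,
\[
d_{GW,q}\big(\calK(X_n,r),\ast\big)\to0\quad\text{in probability}.
\]
\end{introA}

In particular, the distance between the community fields of two such samples tends to zero even if their densities, domains and dimensions differ. If $f$ has several symmetric modes, the sample breaks the symmetry.

The proof counts the {\em essential} vertices of a community $S$, those whose deletion from the sample destroys the maximality of $S$. Put $\alpha=(d-1)/(d+1)$. A geometric argument shows that if two typical communities $S$ and $S'$ are far apart, then on average at least of order $n^\alpha$ essential vertices of $S$ lie far from $S'$. A deletion identity bounds the same quantity, up to a small error, by a fluctuation of the empirical measure, of order $\sqrt n$. These estimates are incompatible for $d\geq4$. For $d=3$ the exponents agree, and we gain the missing factor by covering the space of bodies of constant width with balls of different radii.

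\medskip\noindent
{\bf The Shape of the Limit.} For uniform samples we identify the set around which the communities gather.

\begin{introB}
Let $d\geq3$, let $f$ be constant, and suppose that the interior of $\Omega$ contains a closed ball of diameter $r$. There are random balls $B_n$ of diameter $r$ such that $\int d_H(S,B_n)\,d\mu_n(S)\to0$ in probability.
\end{introB}

\noindent
{\bf Other Weights.} The collapse is caused by the choice of measure. Proposition \ref{prop:greedy} shows that random greedy selection gives a field with a deterministic limit, which is not a point if $\diam\Omega>r$.

\subsection{Additional Remarks on Maximal Cliques}

The closest earlier work that we know is by Yamaji \cite{yamaji}. For uniform points in the unit square and fixed $r<1$, it shows that the number of maximal cliques lies between $\exp(cn^{1/3})$ and $\exp(Cn^{1/3+\epsilon})$ with high probability. The lower bound there comes from small antipodal regions on a circle, a construction that we borrow in Lemma \ref{lem:lens}. Bl\"asius, Katzmann and Stegehuis \cite{bks} give lower bounds for scale-free geometric models. These papers count maximal cliques, whereas our theorems concern the position and shape of a typical one. Chatterjee and Harel \cite{ch} prove localization on a ball for geometric graphs conditioned to have too many edges. There is no conditioning here.

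Several of our ideas have precedents in other settings. The principle that fluctuations of a random environment can prevent phases from coexisting is due to Imry and Ma \cite{im}, and was made rigorous by Aizenman and Wehr \cite{aw}. Our deletion identity plays the role that integration by parts has for spin glasses \cite{gg}. Theorem \ref{thm:ball} is in the tradition of limit shapes for convex polygons \cite{barany,vershik}, and its proof uses the lamination argument of the calculus of variations.

\subsection{Organization}

Section \ref{sec:prelim} collects facts about communities and bodies of constant width, and Section \ref{sec:local} studies these bodies at small scales. The two theorems are proved in Sections \ref{sec:collapse} and \ref{sec:shape}. Section \ref{sec:greedy} treats greedy weights and Section \ref{sec:summary} discusses what remains open. The appendix contains the proofs of two geometric lemmas.

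\section{Preliminaries}\label{sec:prelim}

We rescale so that $r=1$, assume $d\geq2$, and put
\[
m=d-1,\qquad \alpha=\frac{d-1}{d+1},\qquad K(X)=K(X,1),\qquad M(X)=|K(X)|.
\]
We write $|A|$ for cardinality or volume, $B(x,t)$ for a closed ball, and $P_f(A)=\int_{A\cap\Omega}f$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Omega$ and the bounds on $f$. An event holds {\em with high probability} if its probability tends to one. We often use
\begin{equation}\label{eq:moment}
\E\,2^{|X_n\cap A|}=(1+P_f(A))^n\leq e^{Cn|A|}.
\end{equation}

\subsection{Communities}

From now on, an {\em edge} is a pair of points at distance {\em greater} than $1$. Thus $K(X)$ is the set of maximal independent sets of a graph on $X$. Angle brackets $\langle\cdot\rangle_X$ denote the average over independent uniform elements $S,S'$ of $K(X)$. The subscript is omitted when $X=X_n$.

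\begin{definition}
A {\em private neighbor} of $x\in S\in K(X)$ is a point of $X$ whose only neighbor in $S$ is $x$. The vertices of $S$ that have a private neighbor are {\em essential}, and they form the set $\Ess(S)$. A {\em code} for a set of edges is a function on $K(X)$ such that none of these edges joins two communities with the same value.
\end{definition}

\begin{lemma}\label{lem:graph}
The following hold, and all but {\rm(iv)} hold for arbitrary finite graphs.
\begin{enumerate}[\rm(i)]
\item $M(X)\leq M(X\cup\{x\})\leq2M(X)$, and $M$ is multiplicative over disjoint sets that no edge joins.
\item The map $S\mapsto S\setminus\{x\}$ is a bijection from $\{S\in K(X):x\notin\Ess(S)\}$ onto $K(X\setminus\{x\})$. Hence
\[
p_x:=\langle\one[x\in\Ess(S)]\rangle_X=1-M(X\setminus\{x\})/M(X)\leq1/2.
\]
\item If the edges are covered by sets having codes with $\nu_1,\dots,\nu_k$ values, then $M(X)\leq\prod\nu_i$. The edges with both ends in a set $A$ have a code with at most $M(X\cap A)\leq2^{|X\cap A|}$ values.
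\item If $X\subseteq\Omega$, then $|\Ess(S)|\leq C\log M(X)$ for every $S\in K(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Distinct communities of $X$ have distinct extensions to a larger set. A community of $X\cup\{x\}$ either belongs to $K(X)$ or consists of $x$ and a community of the non-neighbors of $x$. This gives the two inequalities, and multiplicativity is clear.

(ii) The set $S\setminus\{x\}$ fails to be maximal in $X\setminus\{x\}$ exactly when $x\in\Ess(S)$. The inverse map adds $x$ whenever possible.

(iii) If all codes agree at $S$ and $S'$, then $S\cup S'$ is independent, so $S=S'$. For the second claim, send $S$ to a community of $X\cap A$ that contains $S\cap A$.

(iv) Choose a private neighbor for each essential vertex. Some $k\geq c|\Ess(S)|$ of these neighbors lie in a set of diameter at most $1$. With their partners they form an induced matching, so $M(X)\geq2^k$ by (i).
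\end{proof}

For a non-empty compact set $S$, put
\[
\psi_S(x)=\max_{s\in S}|x-s|,\qquad S^\circ=\{x:\psi_S(x)\leq1\}.
\]
The function $\psi_S$ is convex, and $S=X\cap S^\circ$ for $S\in K(X)$. By Jung's theorem, if $\diam S\leq1$, then $\psi_S\leq3/4$ at some point of the convex hull of $S$.

Call $X\subseteq\Omega$ {\em $\tau$-dense} if every ball of radius $\tau$ in $\Omega$ contains two points of $X$. For fixed $\tau$, the sample $X_n$ fails to be $\tau$-dense with exponentially small probability.

\begin{lemma}\label{lem:dense}
Let $X$ be $\tau$-dense with $\tau\leq c$, and let $S\in K(X)$.
\begin{enumerate}[\rm(i)]
\item If $t\geq\tau$, $y\in\Omega$ and $\psi_S(y)\leq1+t$, then $B(y,Ct)$ contains two points of $S$.
\item If $x\in\Ess(S)$, then $\psi_S(x)\geq1-C\tau$.
\end{enumerate}
Moreover, with high probability, every community of $X_n$ has at least $cn$ points.
\end{lemma}

\begin{proof}
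By Jung's theorem and the convexity of $\Omega$, there is a ball $B_0\subseteq\Omega$ of radius $c$ on which $\psi_S\leq7/8$. Since $X\cap B_0\subseteq S$, the last assertion follows. For $a=\min\{1,Ct\}$, the ball $(1-a)y+aB_0$ lies in $\Omega\cap S^\circ$ and has radius at least $\tau$. This proves (i). For (ii), let $y$ be a private neighbor of $x$. By (i), another point of $S$ lies within $C\tau$ of $x$, so $\psi_S(y)\leq1+C\tau$. By (i) again, a point of $S$ lies within $C^2\tau$ of $y$.
\end{proof}

\subsection{Bodies of Constant Width}

We refer to \cite{mmo,schneider} for the standard facts below. A convex body $W$ has constant width $1$ if its support function satisfies $h_W(v)+h_W(-v)=|v|$. Every set of diameter at most $1$ lies in such a body, and each such body contains a ball of radius $1/4$. Both $h_W$ and $|\cdot|-h_W$ are convex. Therefore $x_W=\nabla h_W$ is Lipschitz outside any neighborhood of the origin, uniformly in $W$. For a unit vector $u$, the point $x_W(u)\in\partial W$ has outer normal $u$, and $x_W(u)-x_W(-u)=u$.

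The signed distance to $\partial W$ is $g_W(x)=\max_{|v|=1}(x\cdot v-h_W(v))$. Write $[z]=z/|z|$. For $v=[x-y]$ we have
\begin{equation}\label{eq:width}
|x-y|-1=\big(x\cdot v-h_W(v)\big)+\big(y\cdot(-v)-h_W(-v)\big)\leq g_W(x)+g_W(y).
\end{equation}
The {\em shell} $\Sh(W,\delta)=\{|g_W|\leq\delta\}$ has volume at most $C\delta$ for $\delta\leq1$.

Let $\calW$ be the compact space of bodies of constant width $1$ that meet $\Omega$, with the metric $d_H$. We use two forms of Bronshtein's theorem \cite{bronshtein}. For $0<t\leq1$, the space $\calW$ has a $t$-net with at most $\exp(Ct^{-m/2})$ elements. The same bound holds for a uniformly bounded family of convex functions on $B(0,3)\subseteq\R^m$, in the supremum norm on $B(0,2)$.

For each community $S$ of $X\subseteq\Omega$, choose $W_S\in\calW$ containing $S$. Then $S=X\cap W_S$.

\begin{lemma}\label{lem:shell}
Let $W\in\calW$ and $0<\delta<1/4$.
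\begin{enumerate}[\rm(i)]
\item At most $M(X\cap\Sh(W,\delta))$ communities $S$ of $X$ satisfy $d_H(W_S,W)\leq\delta$.
\item Every community of $X\cap\Sh(W,\delta)$ lies in a body of constant width $1$ within $4\delta$ of $W$.
\item $\E\log M(X_n)\leq Cn^\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Such an $S$ contains all points of $X$ with $g_W<-\delta$ and none with $g_W>\delta$. It is thus determined by its trace on the shell. By \eqref{eq:width}, no edge joins the shell to $\{g_W\leq-\delta\}$, so the trace is maximal.

(ii) The union of the community with $\{g_W\leq-\delta\}$ has diameter at most $1$. Let $W'$ be a body of constant width $1$ containing it. If $B(z,1/4)\subseteq W$, then $W'\supseteq z+(1-4\delta)(W-z)$. Hence $h_{W'}\geq h_W-4\delta$ on the unit sphere, and constant width gives $h_{W'}\leq h_W+4\delta$.

(iii) Sum (i) over a $\delta$-net and use \eqref{eq:moment}. This gives $\log\E M(X_n)\leq C\delta^{-m/2}+Cn\delta$. Take $\delta=n^{-2/(d+1)}$ for large $n$ and apply Jensen's inequality.
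\end{proof}

\section{Local Geometry of Bodies of Constant Width}\label{sec:local}

We use parameters $0<\theta\leq10^{-4}$ and $0<\epsilon\leq\theta^2$. A {\em scale} is a number $\ell=2^{-j}$ that is sufficiently small in terms of $\epsilon$.

For each scale, fix a maximal subset $\calU_\ell=-\calU_\ell$ of the unit sphere with mutual angles at least $\ell$. It has at most $C\ell^{-m}$ elements. The closed Voronoi cell of $u\in\calU_\ell$ has the form
\[
E_u=\{[u+\ell\xi]:\xi\in D_u\},
\]
where $D_u\subseteq u^\perp$ is convex and $B(0,1/2)\subseteq D_u\subseteq B(0,2)$. An edge $\{x,y\}$ {\em belongs to} the pair $\pm u$ if $[x-y]\in E_u\cup E_{-u}$. Given $W\in\calW$, put
\[
\phi_u(\xi)=\ell^{-2}\big(h_W(u+\ell\xi)-x_W(u)\cdot(u+\ell\xi)\big),\qquad\xi\in u^\perp.
\]
These functions are convex, vanish to first order at $0$, and satisfy
\begin{equation}\label{eq:phisum}
\phi_u(\xi)+\phi_{-u}(-\xi)=\ell^{-2}(|u+\ell\xi|-1).
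\end{equation}
In particular, $0\leq D^2\phi_u\leq I$.

\begin{definition}
The pair $\pm u$ is {\em flat} if there are positive semidefinite operators $R_u$ and $R_{-u}=I-R_u$ on $u^\perp$ such that
\[
|\phi_{\pm u}(\xi)-\tfrac12R_{\pm u}\xi\cdot\xi|\leq\epsilon\qquad\text{for }|\xi|\leq1/\epsilon.
\]
We fix such operators for every flat pair. The pair is {\em regular} if it is flat and $R_{\pm u}\geq\theta I$. A scale is {\em good} for $W$ if at most $\epsilon\ell^{-m}$ pairs are not flat.
\end{definition}

\begin{lemma}\label{lem:flat}
There is $J=J(\epsilon)$ such that each $W\in\calW$ has at most $J$ scales that are not good.
\end{lemma}

This follows from a theorem of Dorronsoro, as shown in Appendix \ref{sec:appendix}. For small $\delta$, we can therefore fix a good scale $\ell=\ell(W,\delta)$ with
\begin{equation}\label{eq:scale}
\sqrt\delta/\epsilon\leq\ell\leq2^{J+1}\sqrt\delta/\epsilon.
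\end{equation}

In dimension three, Bronshtein's bound is $\exp(C/t)$. The next lemma makes the constant arbitrarily small by allowing the radius to vary.

\begin{lemma}\label{lem:cover}
Let $d=3$ and $\epsilon_0>0$. The space $\calW$ is covered by finitely many closed balls with centers $W_i\in\calW$ and radii $\rho_i\leq\epsilon_0$ such that $\sum_i e^{-\epsilon_0/\rho_i}\leq1$.
\end{lemma}

\begin{proof}
Consider the bodies $W$ for which a given scale $\ell$ is good. Record an element $W^0$ of an $\ell^2$-net within $\ell^2$ of $W$, and record which pairs are flat. There are at most $\exp(C\ell^{-2})$ possibilities. For each $u\in\calU_\ell$, the function
\[
\xi\mapsto\ell^{-2}\big(h_W(u+\ell\xi)-x_{W^0}(u)\cdot(u+\ell\xi)\big)
\]
is convex and bounded by $C$ on $B(0,3)$. Record it on $D_u$ up to an error of $2\epsilon$. This requires at most $e^{C/\epsilon}$ possibilities in general. For a flat pair it requires only $\epsilon^{-C}$, because the function is within $\epsilon$ of a quadratic polynomial with bounded coefficients.

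Two bodies with the same records are within $\rho_\ell=4\epsilon\ell^2$ of each other. The logarithm of the number of records is at most
\[
C\ell^{-2}\log(1/\epsilon)=4C\epsilon\log(1/\epsilon)/\rho_\ell\leq\epsilon_0/(2\rho_\ell),
\]
provided $\epsilon$ is small. Choose one body for each record at each of $J+1$ consecutive scales. By Lemma \ref{lem:flat}, the corresponding balls cover $\calW$. If these scales are small enough, then $\rho_\ell\leq\epsilon_0$ and $\sum_\ell e^{-\epsilon_0/(2\rho_\ell)}\leq1$.
\end{proof}

Pairs that are not regular contribute little to the number of communities.

\begin{lemma}\label{lem:irregular}
Let $\delta\geq n^{-2/(d+1)}$ be small in terms of $\epsilon$, and let $\ell=\ell(W,\delta)$. The edges of $X_n\cap\Sh(W,\delta)$ that belong to non-regular pairs have a code with at most $\nu_W$ values, where
\[
\E\nu_W\leq\exp(C\theta^{\alpha/2}n^\alpha).
\]
\end{lemma}

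\begin{proof}
Choose one element $u$ of each non-regular pair. If the pair is not flat, put $b_u=1$. Otherwise, choose $u$ so that $R_u$ has a unit eigenvector $e$ with eigenvalue less than $\theta$, and put $b_u=\sqrt\theta$. Let $t_u=(b_un\ell^{d+1})^{-2/(d+1)}$, which is at most $1$ by \eqref{eq:scale}.

For a community $T$ of the shell, let $W'_T$ be the body given by Lemma \ref{lem:shell}(ii). By Bronshtein's theorem, applied as in the last proof, the restriction of $h_{W'_T}$ to $E_u$ is within $t_u\ell^2$ of one of $\exp(Ct_u^{-m/2})$ deterministic functions $\tilde h_u$. Put
\[
U_u=\Big\{x\in\Sh(W,\delta):\big|\sup_{v\in E_u}(x\cdot v-\tilde h_u(v))\big|\leq t_u\ell^2\Big\},\qquad U=\bigcup_uU_u.
\]
Assign to $T$ the list $(\tilde h_u)$ and the set $T\cap U$. Suppose that $T$ and $T'$ have the same value, and that $x\in T'$ and $y\in T$ form an edge with $v=[x-y]\in E_u$. Then $x\cdot v>h_{W'_T}(v)$ by \eqref{eq:width}, whereas $x\in W'_{T'}$. Hence $x\in U_u$, and so $x\in T$, a contradiction. Thus we have a code.

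Every line parallel to $u$ meets $U_u$ in a set of length at most $4t_u\ell^2$. Write $x\in U_u$ as $x_W(u)+\ell w+\ell^2su$ with $w\perp u$. Since $g_W(x)\leq\delta$, we have $s+w\cdot\xi\leq\phi_u(\xi)+1$ for $|\xi|\leq1/\epsilon$. Also, $s+w\cdot\xi_0\geq-C$ for some $\xi_0\in D_u$. Therefore
\[
w\cdot(\xi-\xi_0)\leq\phi_u(\xi)+C.
\]
This gives $|w|\leq C$. In the flat case, the choice $\xi=\xi_0\pm\theta^{-1/2}e$ also gives $|w\cdot e|\leq C\sqrt\theta$. Thus $|U_u|\leq Ct_ub_u\ell^{d+1}$.

Let $\nu_W$ be the sum of $2^{|X_n\cap U|}$ over all lists. By \eqref{eq:moment},
\[
\log\E\nu_W\leq C\sum_u\big(t_u^{-m/2}+nt_ub_u\ell^{d+1}\big)=2Cn^\alpha\ell^m\sum_ub_u^\alpha\leq C'n^\alpha(\epsilon+\theta^{\alpha/2}).\qedhere
\]
\end{proof}

For a regular pair, we give a point $x$ the {\em coordinates $(\xi,a)$ at $u$} defined by
\begin{equation}\label{eq:coord}
x=x_W(u)+\ell R_u\xi+\ell^2\big(a-\tfrac12R_u\xi\cdot\xi\big)u.
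\end{equation}
A unit vector $v$ is a {\em near-normal} at $x$ if $g_W(x)\leq\epsilon\ell^2$ and $x\cdot v\geq h_W(v)-\epsilon\ell^2$. By \eqref{eq:width},
\begin{equation}\label{eq:near}
g_W(x),g_W(y)\leq\tfrac12\epsilon\ell^2,\quad|x-y|\geq1-\tfrac12\epsilon\ell^2
\quad\Longrightarrow\quad[x-y]\text{ is a near-normal at }x.
\end{equation}
Let $Q_u$ be the set of points that have a near-normal $[u+\ell\zeta]$ with $|\zeta|\leq4$.

\begin{lemma}\label{lem:normal}
Let $\pm u$ be regular and let $x\in Q_u$ have coordinates $(\xi,a)$. Then $|a|\leq3\epsilon$, and every near-normal at $x$ has the form $[u+\ell\zeta]$ with $|\zeta-\xi|\leq6\sqrt{\epsilon/\theta}<1/10$.
\end{lemma}

\begin{proof}
For $|\zeta|\leq6$, the function $\Phi(\zeta)=\ell^{-2}(x\cdot(u+\ell\zeta)-h_W(u+\ell\zeta))$ is at most $2\epsilon$ and is within $\epsilon$ of
\[
\Phi_0(\zeta)=a-\tfrac12R_u(\zeta-\xi)\cdot(\zeta-\xi).
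\]
A step of length $t=\min\{1,|\zeta-\xi|\}$ from $\zeta$ toward $\xi$ increases $\Phi_0$ by at least $\theta t^2/2$. Hence
\begin{equation}\label{eq:trap}
|\zeta|\leq5,\quad\Phi(\zeta)\geq-12\epsilon\quad\Longrightarrow\quad|\zeta-\xi|\leq6\sqrt{\epsilon/\theta}.
\end{equation}
Apply this to a near-normal $v=[u+\ell\zeta_0]$ with $|\zeta_0|\leq4$. We get $|\xi|\leq4.1$ and $-3\epsilon\leq\Phi_0(\zeta_0)\leq a=\Phi_0(\xi)\leq3\epsilon$.

Let $v'$ be another near-normal. Place the origin so that $B(0,1/4)\subseteq W$. Then $|x|\leq1$ and $|v+v'|\geq x\cdot(v+v')\geq1/3$. The function $w\mapsto x\cdot w-h_W(w)$ is concave and positively homogeneous, so it is at least $-6\epsilon\ell^2$ on the shorter arc from $v$ to $v'$. By \eqref{eq:trap} and connectedness, the whole arc satisfies the stated bound.
\end{proof}

Put $\mathsf B_u=\{\ell w+\ell^2su:w\perp u,\ |w|\leq1,\ |s|\leq1\}$. For regular pairs, the lemma shows that
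\begin{equation}\label{eq:overlap}
Q_u\subseteq x_W(u)+C\mathsf B_u,\qquad Q_u\text{ meets at most }C\text{ of the sets }Q_{u'}.
\end{equation}
If $\ell=\ell(W,\delta)$, every edge of the shell belonging to $\pm u$ joins $Q_u$ to $Q_{-u}$.

\section{Collapse of the Community Field}\label{sec:collapse}

For $\eta>0$, put
\[
N_n(\eta)=\E\big\langle\,|\{x\in\Ess(S):\psi_{S'}(x)>1+\eta\}|\,\big\rangle.
\]
We bound this quantity from above by deleting a point, and from below by inserting two.

\subsection{Deletion}

\begin{proposition}\label{prop:deletion}
If $d\geq3$, then $N_n(\eta)=o(n^\alpha)$ for every $\eta>0$.
\end{proposition}

\begin{proof}
Fix a small $\epsilon_0<\eta/3$. Cover $\calW$ by closed balls with centers $W_1,\dots,W_k$ and radii $\rho_i\leq\epsilon_0$, using Lemma \ref{lem:cover} if $d=3$. For $S\subseteq\Omega$ of diameter at most $1$, let $i(S)$ be the least $i$ such that $g_{W_i}\leq\rho_i$ on $S$. Put
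\[
A_i=\Sh(W_i,2\rho_i),\qquad\Gamma(S,x)=\one[x\in A_{i(S)}]-P_f(A_{i(S)}),\qquad Z_n=\max_i\big(|X_n\cap A_i|-nP_f(A_i)\big).
\]
Then $\sum_{x\in X_n}\langle\Gamma(S,x)\rangle\leq Z_n$. Each sample point is independent of the others, so
\[
\E\sum_{x\in X_n}\langle\Gamma(S,x)\rangle_{X_n\setminus\{x\}}=0.
\]
Write $e_x(S)=\one[x\in\Ess(S)]$. By Lemma \ref{lem:graph}(ii),
\[
\langle\Gamma(S,x)\rangle_{X_n\setminus\{x\}}=\frac{\langle(1-e_x(S))\,\Gamma(S\setminus\{x\},x)\rangle}{1-p_x}.
\]
If $i(S\setminus\{x\})=j\neq i(S)$, then $x$ is the only point of $S$ with $g_{W_j}>\rho_j$. For each $S$, this happens for at most $k$ points $x$. Replacing $S\setminus\{x\}$ by $S$ therefore changes the sum over $x$ by at most $4k$. Subtracting, we obtain
\begin{equation}\label{eq:deletion}
\E\sum_{x\in X_n}\frac{\big\langle e_x(S)\,(\Gamma(S,x)-\Gamma(S',x))\big\rangle}{1-p_x}\leq\E Z_n+4k.
\end{equation}

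Suppose that $X_n$ is $\tau$-dense, where $\tau$ is a small multiple of $\min_i\rho_i$. The complementary event contributes $o(1)$ to all the expectations involved. By Lemma \ref{lem:dense}(ii) and \eqref{eq:width}, we have $\Ess(S)\subseteq A_{i(S)}$. Also, $x\in A_{i(S')}$ implies $\psi_{S'}(x)\leq1+3\epsilon_0$. Thus, for $x\in\Ess(S)$,
\[
\Gamma(S,x)-\Gamma(S',x)\geq\one[\psi_{S'}(x)>1+\eta]-C\epsilon_0.
\]
Lemmas \ref{lem:graph}(iv) and \ref{lem:shell}(iii) give $\E\langle|\Ess(S)|\rangle\leq Cn^\alpha$. Since $p_x\leq1/2$, inequality \eqref{eq:deletion} yields
\[
N_n(\eta)\leq\E Z_n+C\epsilon_0n^\alpha+4k+o(1).
\]

If $d\geq4$, then $\E Z_n\leq k\sqrt n=o(n^\alpha)$. Let $d=3$, so that $\alpha=1/2$. The variables $Z_n/\sqrt n$ are bounded in $L^2$. By the central limit theorem, their means converge to $\E Z$, where $Z$ is a maximum of centered Gaussian variables with variances at most $C\rho_i$. For $t^2\geq2C\epsilon_0$, Lemma \ref{lem:cover} gives
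\[
\Pr(Z>t)\leq\sum_ie^{-t^2/(2C\rho_i)}\leq e^{1-t^2/(2C\epsilon_0)}.
\]
Hence $\E Z\leq C'\sqrt{\epsilon_0}$. In both cases, the claim follows by letting $n\to\infty$ and then $\epsilon_0\to0$.
\end{proof}

\subsection{Insertion}

Two communities that are far apart intersect within a lens. Such a lens supports only an exponentially small share of the total number of communities.

\begin{lemma}\label{lem:lens}
For every $\eta>0$, there are $\eta',c_1>0$ such that the following holds with high probability. For all $x_0,z\in\Omega$ with $|x_0-z|\geq1+\eta$, the set $L=B(x_0,1+2\eta')\cap B(z,1+2\eta')$ satisfies
\[
M(X_n\cap L)\leq e^{-4c_1n^\alpha}M(X_n).
\]
\end{lemma}

\begin{proof}
By compactness, it suffices to treat the pairs in a neighborhood of a given $(x_0,z)$. Choose $a,b$ on the open segment from $x_0$ to $z$ with $|a-b|=1$. Every point of $B(x_0,1)\cap B(z,1)$ is at distance less than $1$ from both. This persists if we move $a$ and $b$ slightly into the interior of $\Omega$, keeping $|a-b|=1$. Hence there are a neighborhood $U\subseteq\Omega$ of $\{a,b\}$ and $\eta'>0$ such that no edge joins $U$ to $L$, for all pairs near $(x_0,z)$. By Lemma \ref{lem:graph}(i), it is enough to find an induced matching with at least a constant times $n^\alpha$ edges in $X_n\cap U$. Its vertices are automatically outside $L$.

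Place the origin at $(a+b)/2$ and put $s=n^{-1/(d+1)}$. Choose of order $n^\alpha$ unit vectors $u_j$ near $a-b$, at mutual distances at least $10s$. Let
\[
V_j=\{tv:|v|=1,\ |v-u_j|\leq s,\ \tfrac12+s^2\leq t\leq\tfrac12+2s^2\}.
\]
The identity $|tv+t'v'|^2=(t+t')^2-tt'|v-v'|^2$ shows that points of $V_j$ and $-V_k$ form an edge exactly when $j=k$. Each $V_j$ has volume at least $c/n$. The sample can be coupled so that, with high probability, it contains a Poisson process of intensity $cn$ on $\Omega$. With high probability, a fixed positive proportion of the pairs $V_j,-V_j$ are then both occupied. This gives the matching.
\end{proof}

Let $0<\gamma\leq\epsilon/10$. A regular pair $\pm u$ is {\em generic} for $X$ if
\begin{enumerate}[(G1)]
\item $x+\gamma\mathsf B_u\subseteq\Omega$ for every $x\in X\cap(Q_u\cup Q_{-u})$;
\item no $x\in X\cap Q_u$ and $y\in X\cap Q_{-u}$ satisfy $1-\gamma\ell^2\leq|x-y|\leq1$.
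\end{enumerate}

\begin{lemma}\label{lem:room}
Let $S\in K(X)$, $d_H(W_S,W)\leq\delta$ and $\ell=\ell(W,\delta)$. Suppose that an edge of $X\cap\Sh(W,\delta)$ belongs to a generic pair $\pm u$. Then $S^\circ\cap\Omega$ contains a subset of $Q_u$ and a subset of $Q_{-u}$, each of volume at least $c\gamma^d\ell^{d+1}$, whose distance from each other exceeds $1$.
\end{lemma}

The proof is in Appendix \ref{sec:appendix}. We now show that a typical community has many such places, away from any given lens.

\begin{proposition}\label{prop:insertion}
For every $\eta>0$, there are $\eta',c_2>0$ such that, with high probability, all but a fraction $o(1)$ of the $S\in K(X_n)$ have the following property. For every $z\in\Omega$ with $\psi_S(z)\geq1+\eta$,
\begin{equation}\label{eq:volume}
\big|\{(x,y)\in(S^\circ\cap\Omega)^2:|x-y|>1,\ |x-z|>1+\eta'\}\big|\geq c_2n^{\alpha-2}.
\end{equation}
\end{proposition}

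\begin{proof}
Take $\eta'$ and $c_1$ from Lemma \ref{lem:lens}. Choose $\theta$ so that Lemma \ref{lem:irregular} gives $\E\nu_W\leq e^{c_1n^\alpha/3}$, and put $\epsilon=\theta^2$. Let $\delta=\Lambda n^{-2/(d+1)}$, and let $\calN$ be a $\delta$-net of $\calW$ of least size. For $W\in\calN$ we use the scale $\ell=\ell(W,\delta)$. Take the constant $\Lambda\geq1$ so large that there are at most $e^{c_1n^\alpha/3}$ ways to choose $W\in\calN$ and a subset of $\calU_\ell$. By \eqref{eq:scale}, $n\ell^{d+1}$ lies between $1$ and a constant. In the rest of the proof, constants may depend on these choices.

We claim that for suitable $\kappa,\gamma>0$, the following hold with high probability for all $W\in\calN$:
\begin{enumerate}[(a)]
\item $\nu_W\leq e^{c_1n^\alpha}$;
\item $2^{|X_n\cap A|}\leq e^{c_1n^\alpha}$ whenever $A$ is the union of $Q_u\cup Q_{-u}$ over at most $\kappa n^\alpha$ regular pairs;
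\item at most $\kappa n^\alpha/2$ regular pairs are not generic.
\end{enumerate}
Markov's inequality and a union bound give (a). They also give (b), since \eqref{eq:moment} and \eqref{eq:overlap} show that $\E2^{|X_n\cap A|}\leq e^{c_1n^\alpha/3}$ for small $\kappa$.

For (c), rescale $\mathsf B_u$ to unit size. The convexity of $\Omega$ then shows that the points of $\Omega$ violating (G1) have volume at most $C\gamma\ell^{d+1}$. Integration along lines parallel to $u$ shows that the pairs violating (G2) have volume at most $C\gamma\ell^{2d+2}$. If (c) fails, \eqref{eq:overlap} provides $k=\lceil c\kappa n^\alpha\rceil$ non-generic pairs whose regions $Q_u\cup Q_{-u}$ are disjoint. Their violations involve distinct sample points. For a given family of $k$ pairs, the probability of this is therefore at most $(C\gamma)^k$. A union bound proves (c) for small $\gamma$.

Assume (a)--(c) and the conclusion of Lemma \ref{lem:lens}. By Lemma \ref{lem:shell}(i), for all but a fraction $e^{-2c_1n^\alpha/3}$ of the communities $S$, there is $W\in\calN$ with $d_H(W_S,W)\leq\delta$ and
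\begin{equation}\label{eq:heavy}
M(X_n\cap\Sh(W,\delta))\geq e^{-c_1n^\alpha}M(X_n).
\end{equation}
Fix such $S$ and $W$. Given $z$, choose $x_0\in S$ with $|x_0-z|\geq1+\eta$, and let $L$ be the corresponding lens. Call a regular pair {\em active} if some edge of $X_n\cap\Sh(W,\delta)$ belonging to it has an end outside $L$. If at most $\kappa n^\alpha$ pairs were active, Lemma \ref{lem:graph}(iii), with (a) and (b), would give
\[
M(X_n\cap\Sh(W,\delta))\leq e^{2c_1n^\alpha}M(X_n\cap L)\leq e^{-2c_1n^\alpha}M(X_n).
\]
This contradicts \eqref{eq:heavy}. By (c), at least $\kappa n^\alpha/2$ pairs are both active and generic.

All points of the shell are within $1+2\delta$ of $x_0$. Hence an end outside $L$ is farther than $1+2\eta'$ from $z$. For large $n$, the whole region $Q_u$ or $Q_{-u}$ containing this end is then farther than $1+\eta'$ from $z$. By Lemma \ref{lem:room}, each active generic pair contributes volume at least $c\gamma^{2d}n^{-2}$ to \eqref{eq:volume}. These contributions have bounded overlap by \eqref{eq:overlap}.
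\end{proof}

\begin{theorem}[Collapse Theorem]\label{thm:collapse}
If $d\geq3$, then $\iint d_H(S,S')\,d\mu_n(S)\,d\mu_n(S')\to0$ in probability. The same holds for the uniform measure on $K(X_n,r)$. Consequently, for $1\leq p,q<\infty$, $d_{GW,q}(\calK(X_n,r),\ast)\to0$ in probability.
\end{theorem}

\begin{proof}
Fix $\eta>0$ and take $\eta'$ from Proposition \ref{prop:insertion}. Write $X_{n+2}=X_n\cup\{x,y\}$. Counting only essential vertices with exactly one private neighbor and using exchangeability, we get
\[
N_{n+2}(\eta')\geq n^2\,\E\big\langle\one[x\in S,\ y\text{ is its only private neighbor},\ \psi_{S'}(x)>1+\eta']\big\rangle_{X_{n+2}}.
\]
Suppose that $T,T'\in K(X_n)$ satisfy $x,y\in T^\circ$, $|x-y|>1$ and $\psi_{T'}(x)>1+\eta'$. Then $T\cup\{x\}\in K(X_{n+2})$. Every point of $X_n\setminus T$ has a neighbor in $T$, so $y$ is the only private neighbor of $x$. Extending $T'$ to a community can only increase $\psi_{T'}$. This maps such pairs $(T,T')$ injectively to the pairs counted above. Since $M(X_{n+2})\leq4M(X_n)$, integration over $x$ and $y$ gives
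\[
N_{n+2}(\eta')\geq\frac{(n\inf f)^2}{16}\,\E\big\langle\,|\{(x,y)\in(S^\circ\cap\Omega)^2:|x-y|>1,\ \psi_{S'}(x)>1+\eta'\}|\,\big\rangle.
\]
If $\diam(S\cup S')\geq1+\eta$, some $z\in S'$ has $\psi_S(z)\geq1+\eta$. Proposition \ref{prop:insertion} therefore yields
\[
N_{n+2}(\eta')\geq c\,c_2n^\alpha\big(\E\langle\one[\diam(S\cup S')\geq1+\eta]\rangle-o(1)\big).
\]
By Proposition \ref{prop:deletion}, the expectation on the right tends to zero. As $\eta$ is arbitrary, Lemma \ref{lem:dense}(i) gives $\E\langle d_H(S,S')\rangle\to0$.

By the last assertion of Lemma \ref{lem:dense}, $\mu_n$ is at most $C$ times the uniform measure with high probability. This proves the claim for $\mu_n$. Finally,
\[
d_{GW,q}(\calK(X_n,r),\ast)=\max\big\{\tfrac12\|d_H\|_{L^q(\mu_n\otimes\mu_n)},\ \|\lambda_p\|_{L^q(\mu_n)}\big\},
\]
and both terms tend to zero because $d_H\leq\diam\Omega$.
\end{proof}

\section{The Limit Shape}\label{sec:shape}

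In this section $f$ is constant and the interior of $\Omega$ contains a closed ball of diameter $1$. We put $\bar n=n/|\Omega|$ and write $\omega$ for the surface area of that ball.

\subsection{A Parabolic Model}

Take independent Poisson processes of intensities $s,t>0$ on $D\times[-H,H]$, where $D\subseteq\R^m$. Join a point $(v,a)$ of the first to a point $(w,b)$ of the second if
\[
a+b>\tfrac12|v-w|^2.
\]
Let $F(D,H;s,t)$ be the expected logarithm of the number of maximal independent sets of this graph. Define
\[
\sigma(s,t)=\sup_{L,H>0}\frac{F([0,L]^m,H;s,t)}{(L+2\sqrt H)^m},\qquad
\Sigma(s,t)=(st)^{1/(d+1)}\sigma(s,t),\qquad\sigma_0=\sigma(1,1).
\]
The function $\sigma$ is positive, symmetric and non-decreasing. It will be shown to be finite in Proposition \ref{prop:lower}. The scaling $(v,a)\mapsto(kv,k^2a)$ shows that $\sigma$ is homogeneous of degree $\alpha$. Hence $\Sigma$ is homogeneous of degree $1$.

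\begin{lemma}\label{lem:model}
\
\begin{enumerate}[\rm(i)]
\item For fixed $H,s,t$, we have $\liminf_{N\to\infty}F(D,H;Ns,Nt)/(N^\alpha|D|)\geq\sigma(s,t)$, uniformly over bounded convex sets $D$ that contain a ball of a fixed radius.
\item If $D\subseteq B(0,3)$ is convex and $H\leq1$, then $F(D,H;s,t)\leq\sigma(s,t)(|D|+CH^{1/4})$.
\item $\Sigma(s,t)\leq\frac12\sigma_0(s+t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every edge has $|v-w|<2\sqrt H$. For (i), fix any $L_0,H_0$ and rescale $[0,L_0]^m\times[-H_0,H_0]$ with $k=N^{-1/(d+1)}$. Pack copies over $D$ along a grid of spacing $k(L_0+2\sqrt{H_0})$, and use Lemma \ref{lem:graph}(i). For (ii), cover $D$ by grid cubes of side $H^{1/4}$, enlarge each by $2\sqrt H$ on all sides, and use Lemma \ref{lem:graph}(iii).

For (iii), assume $s+t=1$. Let $\chi$ be a $C^1$ function of period $1$ with $1+\chi''=t/s$ on $(0,s)$ and $1+\chi''=s/t$ on $(s,1)$. It exists because the prescribed $\chi''$ has mean zero. For a large integer $j$, put $\varphi(v)=\frac12|v|^2+j^{-2}\chi(jv_1)$. This function is uniformly convex, and we let $\varphi^*$ be its Legendre transform. In the model with both intensities equal to $N$, change variables by
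\[
w=\nabla\varphi(v'),\qquad a'=a+\varphi(v)-\tfrac12|v|^2,\qquad b'=b+\varphi^*(w)-\tfrac12|w|^2.
\]
The edge relation becomes
\[
a'+b'>\varphi(v)-\varphi(v')-\nabla\varphi(v')\cdot(v-v').
\]
The cube $[0,1]^m$ is divided into $2j$ open slabs on which $\varphi$ is quadratic. Choose a closed box $D$ in each slab. Keep only the points with $v$ or $v'$ in these boxes and with $|a'|$ or $|b'|$ at most $H$. If $H\leq j^{-2}$ is small enough, no edge joins different boxes.

Consider a slab with Hessian $A$ and put $\Delta=\det A$. In the variables $A^{1/2}v$ and $A^{1/2}v'$, we recover the parabolic model over $A^{1/2}D$, with intensities $N\Delta^{-1/2}$ and $N\Delta^{1/2}$. By (i), its contribution divided by $N^\alpha$ is asymptotically at least
\[
|D|\Delta^{1/2}\sigma(\Delta^{-1/2},\Delta^{1/2})=|D|\,\Sigma(1,\Delta).
\]
In the original variables, all retained points lie over a cube of side $1+O(1/j)$, at heights $O(1/j^2)$. So the total is at most $N^\alpha\sigma_0(1+O(1/j))$. Let $N\to\infty$, let the boxes fill the slabs, and let $j\to\infty$. We obtain
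\[
2\Sigma(s,t)=s\,\Sigma(1,t/s)+t\,\Sigma(1,s/t)\leq\sigma_0.\qedhere
\]
\end{proof}

\subsection{Counting by Surface Area}

Let $\pm u$ be regular, and put $R=R_u$, $R'=I-R$ and $G=(RR')^{1/2}$. Given a convex set $D\subseteq B(0,3)$ and $H\leq1$, the associated {\em block} consists of the points $x$ with coordinates $(\xi,a)$ at $u$ and the points $y$ with coordinates $(-\xi',b)$ at $-u$, where $(\xi,a),(\xi',b)\in D\times[-H,H]$. Expanding \eqref{eq:coord} gives
\[
|x-y|^2-1=2\ell^2\big(a+b-\tfrac12|G\xi-G\xi'|^2+O(\ell^2)\big).
\]
Let $\Pi$ be a Poisson process of intensity $(1+o(1))\bar n$ on $\R^d$, and let $N$ be its intensity multiplied by $\ell^{d+1}$. Suppose that $1\leq N\leq(\log n)^{C}$. The error term affects some edge of the block with probability $O(\ell^2N^2)$, and the number of points in the block has second moment $O(N^2)$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:block}
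\E\log M(\Pi\cap\text{block})=F(GD,H;s,t)+o(1),\qquad s=\frac{N\det R}{\det G},\quad t=\frac{N\det R'}{\det G}.
\end{equation}
For these intensities, homogeneity gives
\begin{equation}\label{eq:blockvalue}
|GD|\,\sigma(s,t)=(1+o(1))\,\bar n^\alpha\ell^m|D|\,\Sigma(\det R,\det R').
\end{equation}

Since $M$ is monotone, we may pass from $X_n$ to $\Pi$ in the following way. For lower bounds in probability, use intensity $(n-n^{2/3})/|\Omega|$, so that $\Pi\cap\Omega\subseteq X_n$ with high probability under the natural coupling. For upper bounds in expectation, use intensity $(n+n^{2/3})/|\Omega|$ and the inequality
\[
\E\log M(\Pi\cap A)\geq\Pr(|\Pi\cap\Omega|\geq n)\,\E\log M(X_n\cap A).
\]

\begin{proposition}\label{prop:lower}
The constant $\sigma_0$ is finite, and $\log M(X_n)\geq(\frac12\sigma_0\omega-o(1))\bar n^\alpha$ with high probability.
\end{proposition}

\begin{proof}
Let $W$ be a ball of diameter $1$ in the interior of $\Omega$, and take $\ell$ of order $n^{-1/(d+1)}\log n$. Fix $\theta$ and $0<\tau<1$, and choose $\epsilon$ with $6\sqrt{\epsilon/\theta}<\tau/2$. For large $n$, all pairs are regular with $R_u=I/2$. Take for each pair the block with $D=(1-\tau)D_u$ and $H=\epsilon/4$.

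A point of this block with coordinates $(\xi,a)$ at $u$ has $g_W=\ell^2(a+o(1))$, and $[u+\ell\xi]$ is a near-normal there. By Lemma \ref{lem:normal}, all its near-normals lie in the interior of $E_u$. The blocks are therefore disjoint, and \eqref{eq:near} shows that no edge joins two of them. Thus $\log M(\Pi\cap\Omega)$ is at least a sum of independent variables, whose total variance is $O(\ell^{-m}N^2)=o(n^{2\alpha})$.

As the pairs $\pm u$ vary, the numbers $2^{-m}\ell^m|D_u|$ sum to $\omega/2+o(1)$. By Lemma \ref{lem:model}(i), \eqref{eq:block} and \eqref{eq:blockvalue}, the mean of the sum, divided by $\bar n^\alpha$, has lower limit at least $\frac12(1-\tau)^m\sigma_0\omega$. Lemma \ref{lem:shell}(iii) now forces $\sigma_0<\infty$. Let $\tau\to0$ to finish.
\end{proof}

In particular, $\sigma(s,t)\leq\sigma_0\max\{s,t\}^\alpha$ is finite. Let $\Omega_\eta$ be the closed $\eta$-neighborhood of $\Omega$.

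\begin{proposition}\label{prop:upper}
Let $\delta=n^{-2/(d+1)}\log n$ and $\eta>0$. Uniformly in $W\in\calW$,
\[
\E\log M(X_n\cap\Sh(W,\delta))\leq\big(\tfrac12\sigma_0\area(\partial W\cap\Omega_\eta)+o(1)\big)\bar n^\alpha.
\]
\end{proposition}

\begin{proof}
Fix $\theta$ and $\epsilon$, and take $\ell=\ell(W,\delta)$. We apply Lemma \ref{lem:graph}(iii). By Lemma \ref{lem:irregular}, the non-regular pairs contribute at most $C\theta^{\alpha/2}n^\alpha$. For large $n$, a regular pair has no edges unless both sets $x_W(E_{\pm u})$ lie in $\Omega_\eta$.

Write $o_\epsilon(1)$ for a quantity that tends to zero with $\epsilon$ when $\theta$ is fixed, uniformly in everything else. By Lemma \ref{lem:normal}, the edges of a regular pair lie in the block for which $H=3\epsilon$ and $D$ is the $6\sqrt{\epsilon/\theta}$-neighborhood of $D_u$. By Lemma \ref{lem:model}(ii) and (iii), \eqref{eq:block} and \eqref{eq:blockvalue}, the pair contributes at most
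\[
\bar n^\alpha\ell^m\big(\tfrac12\sigma_0|D_u|(\det R_u+\det R_{-u})+o_\epsilon(1)+o(1)\big).
\]
Suppose that $\xi\in D_u$ is farther than $3\sqrt{\epsilon/\theta}$ from $\partial D_u$. By flatness, the convex function $\zeta\mapsto\phi_u(\zeta)-R_u\xi\cdot\zeta$ attains its minimum in the interior of $D_u$. Thus $R_u\xi\in\nabla\phi_u(\operatorname{int}D_u)$. The set $\ell\nabla\phi_u(\operatorname{int}D_u)$ is the orthogonal projection of $x_W(\operatorname{int}E_u)-x_W(u)$ to $u^\perp$. Hence
\[
\ell^m|D_u|\det R_u\leq\area(x_W(\operatorname{int}E_u))+o_\epsilon(1)\ell^m.
\]
The sets $x_W(\operatorname{int}E_u)$ overlap in area zero, since almost every boundary point has a unique normal. Sum over the pairs, and let $n\to\infty$, $\epsilon\to0$ and $\theta\to0$, in this order.
\end{proof}

\begin{theorem}[Limit Shape]\label{thm:ball}
Let $d\geq3$, let $f$ be constant, and suppose that the interior of $\Omega$ contains a closed ball of diameter $r$. There are random balls $B_n$ of diameter $r$ such that $\int d_H(S,B_n)\,d\mu_n(S)\to0$ in probability.
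\end{theorem}

\begin{proof}
We use two known inequalities. First, for $d\geq3$, balls are the only maximizers of surface area among convex bodies of given mean width \cite[Chapter 7]{schneider}. Second, let $Z\geq0$ be a function of independent variables, and let $Z_i\leq Z$ be functions that do not involve the $i$th variable. If $\sum_i(Z-Z_i)^2\leq aZ$, then \cite[Theorem 6.19]{blm}
\begin{equation}\label{eq:conc}
\Pr(Z\geq\E Z+t)\leq\exp\big(-t^2/(2a\E Z+at)\big).
\end{equation}
This applies with $a=C$ to $Z=\log M(X_n\cap A)$, for any Borel set $A$. Indeed, by Lemma \ref{lem:graph}, deleting $x$ lowers $Z$ by $-\log(1-p_x)\leq2p_x\leq1$, and $\sum_xp_x\leq CZ$.

Fix $\eta>0$. Let $\mathcal A$ consist of the $W\in\calW$ that are at distance at least $\eta$ from every ball of diameter $1$, or that are not contained in $\Omega_{2\eta}$. There is $c_3>0$ such that
\[
\area(\partial W\cap\Omega_\eta)\leq\omega-c_3\qquad\text{for }W\in\mathcal A.
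\]
In the first case, this follows from the surface area inequality and compactness. In the second, a half-space disjoint from $\Omega_\eta$ cuts off a part of $W$ containing a ball of radius $c\eta$, and hence a definite amount of area.

The set $\mathcal A$ has a $\delta$-net with $e^{o(n^\alpha)}$ elements, where $\delta$ is as in Proposition \ref{prop:upper}. Combine that proposition with \eqref{eq:conc}, a union bound and Lemma \ref{lem:shell}(i). With high probability, at most $\exp(\frac12\sigma_0(\omega-c_3/2)\bar n^\alpha)$ communities have $W_S\in\mathcal A$. By Proposition \ref{prop:lower}, their total $\mu_n$-measure tends to zero.

If $W_S\notin\mathcal A$, each point of $W_S$ is within $2\eta$ of some $y\in\Omega$, and $\psi_S(y)\leq1+2\eta$. With high probability, Lemma \ref{lem:dense}(i) then shows that every such $S$ is within $C\eta$ of $W_S$, and hence of a ball of diameter $1$. As $\eta$ is arbitrary, the $\mu_n$-mean distance from $S$ to the family of these balls tends to zero in probability. Theorem \ref{thm:collapse} and the triangle inequality allow us to use a single ball.
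\end{proof}

\section{Greedy Weights}\label{sec:greedy}

Scan the points of $X_n$ in a uniformly random order, and keep each point that is within $r$ of all those already kept. The result is a community. Let $\pi_n$ be its distribution given $X_n$. Apply the same rule to an infinite independent sequence with density $f$, and let $\pi$ be the law of the closure of the set obtained. We regard these as measures on the compact space of non-empty closed subsets of $\Omega$.

\begin{proposition}\label{prop:greedy}
For $1\leq p,q<\infty$, the field defined by $\pi_n$, the metric $d_H$ and the centrality function of $\pi_n$ converges in probability, in $d_{GW,q}$, to the field defined in the same way by $\pi$. If $\diam\Omega>r$, then $\pi$ is not a point mass.
\end{proposition}

\begin{proof}
Let $T_k$ be the set kept from the first $k$ points. The final set lies between $T_k$ and $T_k^\circ\cap\Omega$. By Lemma \ref{lem:dense}(i), the distance between these two sets tends to zero in probability as $k\to\infty$. For fixed $k$, two independent orderings of $X_n$ begin with disjoint sets of $k$ points with high probability. The pair of resulting communities therefore converges in law to $\pi\otimes\pi$. A second-moment computation gives $\pi_n\to\pi$ weakly in probability, and so in every Wasserstein distance of finite order.

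Centrality functions are $1$-Lipschitz, and those of $\pi_n$ and $\pi$ differ by at most the $p$-Wasserstein distance. An optimal coupling for the $q$-Wasserstein distance now gives convergence of the fields. Finally, the first point is always kept. A deterministic limit set would thus have to be all of $\Omega$.
\end{proof}

\section{Summary and Discussion}\label{sec:summary}

We determined the limit of the community field of \cite{amo} at a fixed scale, for densities bounded away from zero and infinity on convex bodies of dimension at least three. For finite exponents, the Gromov-Wasserstein limit is a point. For uniform samples with room for a ball of diameter $r$, this point represents a random ball. Greedy weights avoid the collapse.

Some assumption on the domain is necessary: a sample from two small, distant balls has exactly two communities, and both retain positive weight. We do not know whether either theorem holds in the plane. There $\alpha=1/3$, so the deletion bound is too weak, and all bodies of a given constant width have the same perimeter. Our results also leave open (i) the rate of collapse; (ii) scales $r$ that shrink with $n$; (iii) the limiting distribution of the center of $B_n$.

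\appendix
\section{Appendix}\label{sec:appendix}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
For $V\in W^{1,2}(\R^d;\R^d)$, let $\beta(z,t)$ be the infimum, over affine maps $A$, of the mean of $|V-A|/t$ on $B(z,t)$. Dorronsoro's theorem \cite{dorronsoro} states that
\[
\int_0^\infty\!\!\int_{\R^d}\beta(z,t)^2\,dz\,\frac{dt}t\leq C\|\nabla V\|_2^2.
\]
Take $V=\chi\nabla h_W$, where $\chi$ is a fixed smooth function with compact support in $\R^d\setminus\{0\}$ that equals $1$ on $\{1/2\leq|z|\leq3\}$. The right-hand side is bounded uniformly in $W$.

Suppose that $1\leq|z|\leq2$, that the angle between $z$ and $u\in\calU_\ell$ is less than $\ell/2$, and that $4\ell/\epsilon\leq t\leq8\ell/\epsilon$. Then $B(z,t)\supseteq|z|B(u,\ell/\epsilon)$. Since $V$ is Lipschitz, the Arzel\`a-Ascoli theorem shows that, as $\beta(z,t)\to0$, the map $V$ is uniformly within $o(t)$ of an affine map on $B(z,t)$.

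The map $\nabla h_W$ is homogeneous of degree zero, and $\nabla\phi_u(\xi)$ is the projection of $(x_W(u+\ell\xi)-x_W(u))/\ell$ to $u^\perp$. Thus $\nabla\phi_u$ is uniformly close to an affine map on $B(0,1/\epsilon)$ when $\beta(z,t)$ is small. Recall that $\phi_u$ vanishes to first order at $0$ and that $0\leq D^2\phi_u\leq I$. By compactness, there is $b(\epsilon)>0$ such that $\beta(z,t)<b(\epsilon)$ implies
\[
|\phi_u(\xi)-\tfrac12R\xi\cdot\xi|\leq\epsilon/2\quad\text{on }B(0,1/\epsilon),\qquad\text{for some }0\leq R\leq I.
\]
As $\ell$ is small, \eqref{eq:phisum} then shows that the pair is flat.

Each pair that is not flat therefore contributes at least $c\,b(\epsilon)^2\ell^m$ to the double integral. The regions of integration for different pairs and scales are disjoint up to null sets. So each scale that is not good contributes at least $c\epsilon\,b(\epsilon)^2$, and there are boundedly many such scales.
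\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:room}]
Write $g=g_W$ and $\psi=\psi_S$. Recall that $\delta\leq\epsilon^2\ell^2$ and that $g\leq\delta$ on $S$. One end $y$ of the given edge is not in $S$. After exchanging $u$ and $-u$ if necessary, \eqref{eq:width} gives $v_0\in E_u$ with $y\cdot v_0\geq h_W(v_0)-\delta$. Also, $1<\psi(y)\leq1+2\delta$.

Choose $z$ in the convex hull of $S$ with $\psi(z)\leq3/4$, and choose $x=(1-t)y+tz$ with
\[
\psi(x)=1-\gamma\ell^2/4.
\]
By convexity, $t\leq8\delta+\gamma\ell^2$. Hence $|x-y|\leq\epsilon\ell^2/5$, $g(x)\leq\epsilon\ell^2/4$, and $v_0$ is a near-normal at $x$.

Let $s\in S$ be farthest from $x$, and put $v=[x-s]$. By \eqref{eq:near} and Lemma \ref{lem:normal}, we have $v=[u+\ell\zeta]$ with $|\zeta|\leq2.2$, and $s\in Q_{-u}$. For the same reasons, any point of $S$ at distance at least $1-\gamma\ell^2$ from $s$ would lie in $Q_u$. So (G2) gives $\psi(s)<1-\gamma\ell^2$. The point $x'=s-\frac12\gamma\ell^2v$ then satisfies
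\[
\psi(x')\leq1-\gamma\ell^2/2,\qquad g(x')\leq\epsilon\ell^2/4,\qquad(x-x')\cdot v=1+\gamma\ell^2/4.
\]

We claim that $x+\frac\gamma{50}\mathsf B_u$ and $x'+\frac\gamma{50}\mathsf B_u$ are the required sets. Both lie in $\Omega$, by (G1) at $y$ and $s$ and the convexity of $\Omega$. If a unit vector $v'$ is within $5\ell$ of $\pm u$, then
\begin{equation}\label{eq:box}
|w\cdot v'|\leq\tfrac6{50}\gamma\ell^2\qquad\text{for }w\in\tfrac\gamma{50}\mathsf B_u.
\end{equation}
Taking $v'=v$ shows that the distance between the two sets exceeds $1$. Moreover, \eqref{eq:width} shows that $x\cdot v-h_W(v)$ and $x'\cdot(-v)-h_W(-v)$ are at least $-\epsilon\ell^2/4$. By \eqref{eq:box}, $v$ is therefore a near-normal at every point of the first set where $g\leq\epsilon\ell^2$. The same holds for $-v$ and the second set.

It remains to prove that $\psi<1$ and $g<\epsilon\ell^2/2$ on both sets. If not, move along a segment from the center of the set to the first point where one of these becomes an equality. At that point, the function in question has a unit subgradient $v'$ that is a near-normal. For $g$ this is immediate, and for $\psi$ it follows from \eqref{eq:near}. By Lemma \ref{lem:normal}, $v'$ is within $5\ell$ of $\pm u$. By \eqref{eq:box} and convexity, the function has increased by at most $\frac6{50}\gamma\ell^2$ along the segment. But it started at least $\gamma\ell^2/4$ below its threshold, a contradiction.
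\end{proof}

\begin{thebibliography}{99}

\bibitem{aw} {\sc M.~Aizenman and J.~Wehr}, {\em Rounding effects of quenched randomness on first-order phase transitions}, Communications in Mathematical Physics, 130 (1990), pp.~489--528.

\bibitem{amo} {\sc S.~Anbouhi, W.~Mio, and O.~B. Okutan}, {\em Universal mappings and analysis of functional data on geometric domains}, arXiv:2208.04782 (2022).

\bibitem{barany} {\sc I.~B\'ar\'any}, {\em Sylvester's question: the probability that $n$ points are in convex position}, Annals of Probability, 27 (1999), pp.~2020--2034.

\bibitem{bks} {\sc T.~Bl\"asius, M.~Katzmann, and C.~Stegehuis}, {\em Maximal cliques in scale-free random graphs}, arXiv:2309.02990 (2023).

\bibitem{blm} {\sc S.~Boucheron, G.~Lugosi, and P.~Massart}, {\em Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{bronshtein} {\sc E.~M. Bronshtein}, {\em $\varepsilon$-entropy of convex sets and functions}, Siberian Mathematical Journal, 17 (1976), pp.~393--398.

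\bibitem{ch} {\sc S.~Chatterjee and M.~Harel}, {\em Localization in random geometric graphs with too many edges}, Annals of Probability, 48 (2020), pp.~574--621.

\bibitem{dorronsoro} {\sc J.~R. Dorronsoro}, {\em A characterization of potential spaces}, Proceedings of the American Mathematical Society, 95 (1985), pp.~21--31.

\bibitem{gg} {\sc S.~Ghirlanda and F.~Guerra}, {\em General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity}, Journal of Physics A, 31 (1998), pp.~9149--9155.

\bibitem{im} {\sc Y.~Imry and S.-K. Ma}, {\em Random-field instability of the ordered state of continuous symmetry}, Physical Review Letters, 35 (1975), pp.~1399--1401.

\bibitem{mmo} {\sc H.~Martini, L.~Montejano, and D.~Oliveros}, {\em Bodies of Constant Width}, Birkh\"auser, 2019.

\bibitem{memoli} {\sc F.~M\'emoli}, {\em Gromov--Wasserstein distances and the metric approach to object matching}, Foundations of Computational Mathematics, 11 (2011), pp.~417--487.

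\bibitem{schneider} {\sc R.~Schneider}, {\em Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

\bibitem{vershik} {\sc A.~M. Vershik}, {\em The limit shape of convex lattice polygons and related topics}, Functional Analysis and Its Applications, 28 (1994), pp.~13--20.

\bibitem{yamaji} {\sc H.~Yamaji}, {\em On the number of maximal cliques in two-dimensional random geometric graphs: Euclidean and hyperbolic}, arXiv:2303.06301 (2023).

\end{thebibliography}

\end{document}
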